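# PERFECT FORESIGHT AND THE TURNPIKE PROPERTY IN MEAN FIELD GAMES WITH CONGESTION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-dependent Nash equilibria of finite-state mean field games in which a convex congestion potential determines how long actions take. Stationary equilibria of these games solve an Eisenberg–Gale-type program, and certain revision protocols are known to approach them. We prove that the same program governs every equilibrium of the dynamic game. The key is a Lyapunov function for the forward–backward system: the mean logarithm of the agents' marginal value of time, minus the congestion potential. Outside initial and terminal layers of bounded length, sojourn times and reward rates are close to their stationary values, and their total squared deviation is bounded independently of the horizon. These results allow several agent types and require no Lasry–Lions monotonicity, weak coupling, discounting, regularization, or uniqueness. Convergence is exponential at regular equilibria. It can fail for strongly monotone congestion that has no potential. Finally, we show that a large finite population using arbitrary learning rules stays near the stationary sojourn times whenever its dynamic regret is small.

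## 1 Introduction

Stationary equilibria are a standard prediction for mean field games (MFGs) with long horizons. The prediction is justified when time-dependent equilibria spend most of their time near a stationary one, which is called the turnpike property. It is known under the monotonicity condition of Lasry & Lions (2007), both for diffusions (Cardaliaguet et al., 2012) and for finite state spaces (Gomes et al., 2013). Later results allow mild violations of monotonicity (Cirant & Porretta, 2021), small interactions (Cecchin et al., 2024), or data near a stable stationary solution (Cirant & De Bernardi, 2025). For discounted potential MFGs, Höfer (2026) constructs a Lyapunov function whose dissipation is proportional to the discount rate. Without such structure, equilibria can oscillate (Cirant, 2019), and the stationary prediction can fail even in potential MFGs (Masoero, 2019).

In ride-hailing and service systems, congestion acts on the duration of each task. Courcoubetis & Dimakis (2020; 2025) characterize stationary equilibria of such games by a convex program. Anonymous (2026) extends the characterization to a continuous-time model with a general convex congestion potential and proves convergence of several policy-revision dynamics. In those dynamics, agents rank policies by the payoffs they would receive once the population had settled. Neumann (2024) and Li et al. (2026) study agents who treat the current population as permanent. None of these agents anticipates changes in congestion, so the resulting trajectories need not be Nash equilibria.

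We ask whether the stationary prediction survives when agents do anticipate. A driver who foresees a wave of congestion reroutes, and this may create the next wave. The results above do not cover this situation. The population multiplies the transition rates, the Hamiltonian is piecewise linear in the value function, and the Lasry–Lions computation leaves a remainder of no definite sign. The entropy functions used for proportionally fair networks (Massoulié, 2007) and by Anonymous (2026) refer to a fixed routing policy, whereas an equilibrium policy may switch arbitrarily often. We instead build an entropy from the time derivative of the value function. The closest precedent is the potential of Cominetti et al. (2022), extended by Olver et al. (2021), which gives convergence of single-commodity equilibria in deterministic fluid queues. Like theirs, our function agrees with a static optimal value at a steady state, up to a constant. It applies to stochastic routing, several agent types, and nonseparable congestion.

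**Contributions.** (i) We prove an exact dissipation identity along every dynamic equilibrium and deduce that equilibria defined for all real times have constant sojourn times. (ii) Under the standing assumptions of Anonymous (2026) alone, we prove a uniform turnpike theorem and a horizon-independent bound on the squared deviation. (iii) We obtain an exponential rate at regular equilibria. Examples show that this rate needs regularity and that convergence needs the potential. (iv) We extend the turnpike property to finite populations with arbitrary learning rules and small dynamic regret.

## 2 Continuous-Time MFG and Dynamic Equilibria

We use the model of Anonymous (2026), allowing $K\ge1$ agent types. The finite state space is $\mathcal S=\mathcal S^1\sqcup\dots\sqcup\mathcal S^K$, and $\mathcal A$ is a finite action set. Put $\mathcal I^k=\mathcal S^k\times\mathcal A$ and $\mathcal I=\bigcup_k\mathcal I^k$. An agent who completes the pair $i\in\mathcal I^k$ earns $r_i>0$, moves to $s\in\mathcal S^k$ with probability $P_{is}$, and chooses a new action. Type $k$ has mass $m_k>0$, with $\sum_km_k=1$. Let $\mathcal M\subset\mathbb R_+^{\mathcal I}$ be the set of populations with these type masses. Products, quotients, and scalar functions of vectors are componentwise, and a dot denotes the inner product.

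**Assumption 1 (Potential congestion).** *The function $G$ is convex and $C^2$ on an open convex set containing $\mathbb R_+^{\mathcal I}$, and $\nabla G>0$ on $\mathbb R_+^{\mathcal I}$.*

**Assumption 2 (Weak communication).** *Each $\mathcal S^k$ contains a set $\mathcal S^k_1$ whose states can reach one another under suitable policies. All other states are transient under every stationary policy.*

By Anonymous (2026, Proposition 2), the equations
$$\mu=x\tau,\qquad \tau=\nabla G(x),\qquad x\ge0\tag{1}$$
determine unique Lipschitz maps $x(\mu)$ and $\tau(\mu)$ on $\mathcal M$. An agent holding $i$ completes it at rate $1/\tau_i(\mu)$, so $x_i$ is the total completion rate. The sojourn times $\tau_i$ are bounded above and away from zero, and $x\cdot\tau=1$.

The stationary prediction comes from the program
$$\max_{x\ge0}\ \sum_km_k\log\sum_{i\in\mathcal I^k}r_ix_i-G(x)\quad\text{s.t.}\quad\sum_ax_{sa}=(xP)_s,\quad s\in\mathcal S.\tag{2}$$
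A maximizer $x^*$ exists because $G$ grows at least linearly. Put $\tau^*=\nabla G(x^*)$ and $g_k^*=m_k^{-1}\sum_{\mathcal I^k}r_ix_i^*$. Rescaling the rewards of a type changes neither its preferences nor the maximizers. **We therefore choose reward units so that $g_k^*=1$ for every $k$.**

The KKT conditions give $\vartheta\in\mathbb R^{\mathcal S}$ such that, writing $\vartheta_{sa}=\vartheta_s$,
$$\kappa:=\tau^*-r+\vartheta-P\vartheta\ge0,\qquad \kappa\cdot x^*=0.\tag{3}$$
Multiplying by $x^*$ and summing over each type shows that $\mu^*:=x^*\tau^*\in\mathcal M$. Conditions (3) certify that the policy $\pi^*(s,a)\propto x^*_{sa}$ attains the optimal average reward, equal to one, at the sojourn times $\tau^*$. We call the populations obtained in this way *stationary equilibrium populations*, in agreement with Anonymous (2026, Theorem 5) when $K=1$.

A *flow* is a Lipschitz path $\mu(t)\in\mathcal M$ with measurable rates $b(t)\ge0$ at which actions are started, such that, almost everywhere,
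$$\dot\mu=b-x(\mu),\qquad\sum_ab_{sa}=(x(\mu)P)_s.\tag{4}$$
Fix a horizon $T$. Given the path $\mu$, let $V_i(t)$ be the largest expected reward that an agent holding $i$ can collect during $(t,T]$. Dynamic programming gives
$$-\dot V=w:=\frac z\tau,\qquad z:=r+Pv-V,\qquad v_s:=\max_aV_{sa},\tag{5}$$
with $V(T)=0$. Thus $w_i$ is the agent's *marginal value of time*. Let $\gamma_{sa}=v_s-V_{sa}\ge0$ be the loss from choosing $a$ at $s$. Equations (4)–(5) imply
$$\tfrac d{dt}(\mu\cdot V)=-r\cdot x-b\cdot\gamma.\tag{6}$$
Hence the population earns $\int_0^Tb\cdot\gamma\,dt$ less than its best-response value.

**Definition 3 (Dynamic equilibrium).** A flow on $[0,T]$ is an *equilibrium* if $b\cdot\gamma=0$ almost everywhere.

Throughout, $c$ and $C$ denote positive constants that depend only on the game. They do not depend on the horizon, the initial population, or the choice of equilibrium.

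**Proposition 4.** *Under Assumptions 1 and 2, the following statements hold. (i) For every measurable path $\mu:[0,T]\to\mathcal M$,*
$$|V_i-V_j|\le C\quad(i,j\text{ of the same type}),\qquad c\le w_i\le C.\tag{7}$$
*(ii) An equilibrium exists for every horizon and initial population.*

## 3 A Lyapunov Function for the Forward–Backward System

Let $\bar w_s=w_{sa}$, where $a$ is the first optimal action at $s$. With $\varphi(u)=u-1-\log u\ge0$, define
$$E=\sum_i\mu_i\log w_i-G(x),\qquad D=\sum_{i,s}x_iP_{is}\,\varphi\!\left(\frac{\bar w_s}{w_i}\right).\tag{8}$$
The function $E$ resembles the objective of (2), with each type's reward rate replaced by the geometric mean of its marginal values of time. Its stationary value is $E^*=-G(x^*)$.

**Theorem 5 (Dissipation identity).** *Under Assumptions 1 and 2, every equilibrium satisfies*
$$\dot E=-D\le0\quad\text{almost everywhere.}\tag{9}$$
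*In particular, $\int_0^TD\,dt\le C$.*

Thus $E$ falls whenever completing an action changes an agent's marginal value of time. The identity holds however ties are broken and however often the policy switches.

A *complete equilibrium* is a solution of (4)–(5) on $\mathbb R$ that has $b\cdot\gamma=0$ and satisfies bounds of the form (7). Complete equilibria describe what can happen far from both ends of a long horizon.

**Theorem 6 (Rigidity of complete equilibria).** *Under Assumptions 1 and 2, every complete equilibrium has $\tau(t)=\tau^*$ and $E(t)=E^*$ for all $t$.*

This excludes periodic congestion waves, as well as excursions that leave the stationary sojourn times and later return.

## 4 The Turnpike Property

We now state the main result.

**Theorem 7 (Turnpike for all equilibria).** *Under Assumptions 1 and 2, the following statements hold uniformly over horizons, initial populations, and equilibria.*

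*(i) For every $\varepsilon>0$ there is $L<\infty$ such that*
$$|\tau(t)-\tau^*|+|w(t)-\mathbf 1|\le\varepsilon\qquad(L\le t\le T-L).$$

*(ii) The total squared deviation satisfies*
$$\int_0^T\big(|\tau(t)-\tau^*|^2+|w(t)-\mathbf 1|^2\big)\,dt\le C.\tag{10}$$
*In particular, $|V_i(0)/T-1|\le C/\sqrt T$ for every $i$.*

*(iii) As $T\to\infty$, the average $T^{-1}\int_0^T\mu\,dt$ approaches the set of stationary equilibrium populations. If $G$ is strictly convex, (i) also holds for $|\mu(t)-\mu^*|$.*

One convex program therefore determines the long-run delays and payoffs of every equilibrium. The theorem applies to each maximizer of (2), so $\tau^*$ and the rates $g_k^*$ do not depend on the choice of $x^*$. Averaging in (iii) is necessary in general. If all actions have the same constant duration and reward, every flow is an equilibrium, including the periodic one in Anonymous (2026, Remark 37).

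Let $\mathcal I^*=\operatorname{supp}x^*$, and let $p^*_{i,(s,a)}=P_{is}\pi^*(s,a)$ be the transition matrix on $\mathcal I^*$. Since $x^*p^*=x^*$, this set is a union of closed irreducible classes. We call $x^*$ *regular* if three conditions hold:

- (R1) $\nabla^2G(x^*)$ is positive definite.
- (R2) The multiplier in (3) can be chosen with $\kappa_i>0$ for all $i\notin\mathcal I^*$.
- (R3) The matrix $p^*$ has one class in each type.

**Theorem 8 (Exponential turnpike).** *Under Assumptions 1 and 2, if $x^*$ is regular, every equilibrium satisfies*
$$|\mu(t)-\mu^*|\le C\big(e^{-ct}+e^{-c(T-t)}\big),\qquad 0\le t\le T.$$

**Proposition 9 (Limits of the two theorems).** *(i) There is a game satisfying Assumptions 1–2, (R1), and (R2) that has, for every $T$, an equilibrium with $|\tau(t)-\tau^*|\ge c/(1+T)$ throughout $[0,T]$.*

*(ii) If $\nabla G$ is replaced by a strongly monotone affine map with positive coefficients, there can be a periodic flow with nonconstant sojourn times that is an equilibrium for every horizon.*

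Part (ii) shows that no argument based only on monotonicity of congestion can prove Theorem 7. We next drop the requirements that agents optimize exactly and form a continuum.

## 5 Finite Populations with Arbitrary Learning Rules

Consider $N$ agents, of whom $Nm_k$ have type $k$, and let $\mu(t)$ be their empirical population. An agent holding $i$ completes it at rate $1/\tau_i(\mu(t))$. Actions may be chosen by any nonanticipating rules, which may differ across agents and may use communication or shared randomness.

Let $X_i(t)$ be the number of completions of $i$ by time $t$, divided by $N$. Solve (5) along the realized path and define
$$\mathrm{Reg}_T=\mu(0)\cdot V(0)-r\cdot X(T).$$
This is the average regret against the best time-dependent policy in hindsight, with the congestion path held fixed. We include flows as the case $N=\infty$, with $X(t)=\int_0^tx$. Their regret is the usual exploitability.

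**Theorem 10 (Small regret forces stationary sojourn times).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N\le\infty$, all $T$, and all decision rules,*
$$\mathbb E\,\mathrm{Leb}\{t\le T:|\tau(t)-\tau^*|>\varepsilon\}\le C_\varepsilon\Big(1+(\mathbb E\,\mathrm{Reg}_T)^++\frac T{\sqrt N}\Big).\tag{11}$$

**Corollary 11.** *A flow on $[0,\infty)$ has $\mathrm{Reg}_T=o(T)$ if and only if*
$$\frac1T\int_0^T|\tau-\tau^*|\,dt\to0\qquad\text{and}\qquad\frac1T\int_0^Tr\cdot x\,dt\to1.$$
*If $\mathrm{Reg}_T$ is bounded, then $\tau(t)\to\tau^*$.*

Anonymous (2026, Theorem 40) obtains these limits for event-driven best responses with a vanishing revision probability. The corollary shows that every flow with sublinear dynamic regret has the same limits, whatever its revision frequency.

**Concluding Remarks.** A congestion potential makes the forward–backward equilibrium system dissipative, and the Eisenberg–Gale program consequently describes fully forward-looking populations. Our constants come partly from compactness and are not explicit. Theorem 10 identifies the outcome of any learning process with small dynamic regret, but it does not construct a model-free algorithm with that guarantee.

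## References

Anonymous. Learning dynamics in continuous-time mean field games with congestion. Submitted to ICLR 2027, 2026.

P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta. Long time average of mean field games. *Networks and Heterogeneous Media*, 7(2), 2012.

A. Cecchin, G. Conforti, A. Durmus, and K. Eichinger. The exponential turnpike phenomenon for mean field game systems: Weakly monotone drifts and small interactions. arXiv:2409.09193, 2024.

M. Cirant. On the existence of oscillating solutions in non-monotone mean-field games. *Journal of Differential Equations*, 266(12), 2019.

M. Cirant and N. De Bernardi. The local turnpike property in mean field control and games with quadratic Hamiltonian. arXiv:2511.18923, 2025.

M. Cirant and A. Porretta. Long time behavior and turnpike solutions in mildly non-monotone mean field games. *ESAIM: COCV*, 27:86, 2021.

R. Cominetti, J. Correa, and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research*, 70(1), 2022.

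R. Cominetti, J. A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199, 2014.

C. Courcoubetis and A. Dimakis. Closed non-atomic resource allocation games. arXiv:2007.08318, 2020.

C. Courcoubetis and A. Dimakis. Selfish behavior and resource competition in multi-agent systems. In *AAMAS*, 2025.

D. A. Gomes, J. Mohr, and R. R. Souza. Continuous time finite state mean field games. *Applied Mathematics and Optimization*, 68, 2013.

F. Höfer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2(1), 2007.

Y. Li, M. Wang, and C. Courcoubetis. Myopic best-response dynamics in ride-hailing mean-field games: Convergence, multiplicity, and uniqueness. arXiv:2612.10945, 2026.

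J. E. Marsden and M. McCracken. *The Hopf Bifurcation and Its Applications*. Springer, 1976.

M. Masoero. On the long time convergence of potential MFG. *NoDEA*, 26, 2019.

L. Massoulié. Structural properties of proportional fairness: Stability and insensitivity. *Annals of Applied Probability*, 17(3), 2007.

B. A. Neumann. A myopic adjustment process for mean field games with finite state and action space. *International Journal of Game Theory*, 53(1), 2024.

N. Olver, L. Sering, and L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877, 2021.

P. J. Schweitzer and A. Federgruen. The functional equations of undiscounted Markov renewal programming. *Mathematics of Operations Research*, 3(4), 1978.

P. J. Schweitzer and A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Advances in Applied Probability*, 11(1), 1979.

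## A Proofs and Technical Details for Section 2

### A.1 Convexity and balance identities

**Lemma 12.** *If $(x,\tau)$ and $(\tilde x,\tilde\tau)$ correspond to two populations in $\mathcal M$, then*
$$\tilde x\cdot(\tau-\tilde\tau)\le G(\tilde x)-G(x)-c|\tau-\tilde\tau|^2,\tag{12}$$
$$2-x\cdot\tilde\tau-\tilde x\cdot\tau=(x-\tilde x)\cdot(\tau-\tilde\tau)\ge c|\tau-\tilde\tau|^2.\tag{13}$$

*Proof.* This is the usual cocoercivity argument. The function $y\mapsto G(y)-G(x)-\tau\cdot(y-x)$ is nonnegative and has gradient $\tilde\tau-\tau$ at $\tilde x$. Its Hessian is bounded on a fixed neighborhood of the compact set $x(\mathcal M)$. A gradient step from $\tilde x$ with a small fixed step size thus lowers it by at least $c|\tau-\tilde\tau|^2$, so its value at $\tilde x$ is at least this large. Since $x\cdot\tau=\tilde x\cdot\tilde\tau=1$, this is (12). Adding the symmetric inequality gives (13). □

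We record two further identities. Along any flow, $\frac d{dt}(\mu\cdot\vartheta)=x\cdot(P\vartheta-\vartheta)$, so
$$r\cdot x=\tau^*\cdot x-\kappa\cdot x-\tfrac d{dt}(\mu\cdot\vartheta).\tag{14}$$
This uses only the balance equations (4), so it also holds for a test population with its own completion rates. Both (6) and (14) hold separately for each type. Next, $z_{sa}=r_{sa}+(Pv)_{sa}-v_s+\gamma_{sa}$, and the balance constraint on $x^*$ gives
$$\sum_{i\in\mathcal I^k}x_i^*z_i=m_k+\sum_{i\in\mathcal I^k}x_i^*\gamma_i.\tag{15}$$

### A.2 Proof of Proposition 4: bounds and existence

(i) Fix a type $k$. Starting from $\mathcal S^k_1$, repeatedly add any state all of whose actions enter the current set with positive probability. This exhausts $\mathcal S^k$. Otherwise the remaining states would be closed under some stationary policy and would contain a recurrent class.

Completion rates lie between two positive constants. Hence there is $\eta>0$ such that, from any pair of type $k$ at time $t$:

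- every policy puts the agent in $\mathcal S_1^k\times\mathcal A$ at time $t+1$ with probability at least $\eta$;
- for each $j\in\mathcal S_1^k\times\mathcal A$, some policy puts the agent at $j$ at time $t+1$ with probability at least $\eta$.

Let $V^+$ be the maximum of $V(t+1)$ on $\mathcal S_1^k\times\mathcal A$. With extrema taken over $\mathcal I^k$, dynamic programming gives
$$\min V(t)\ge\eta V^++(1-\eta)\min V(t+1),$$
$$\max V(t)\le C+\eta V^++(1-\eta)\max V(t+1).$$
Subtracting and iterating proves the first bound in (7). It follows that $z$ and $w$ are bounded.

At almost every time, $\dot\gamma_{sa}=0$ whenever $\gamma_{sa}=0$, because $\gamma_{sa}$ is Lipschitz and nonnegative. At such times $-\dot v_s=\bar w_s=w_{sa}$ for *every* optimal action $a$. Therefore
$$\dot z=w-P\bar w,\qquad\dot\gamma_{sa}=w_{sa}-\bar w_s\quad\text{a.e.}\tag{16}$$
We have $z(T)=r>0$. While all coordinates of $z$ are positive, (16) gives $\dot z_i\le Cz_i$. Going backward from $T$, we conclude that
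$$z_i(t)\ge e^{-C(t'-t)}z_i(t')>0\qquad(t\le t'\le T).$$
Every policy earns expected reward at rate at least $c$. The first bound in (7) thus gives a constant $L$ with $V_i(t)-V_i(t+L)\ge1$ whenever $t+L\le T$. In that case some $t'\in[t,t+L]$ has $w_i(t')\ge1/L$. Otherwise take $t'=T$. In both cases the last display yields $w_i(t)\ge c$.

(ii) Consider the compact convex set of paths in $\mathcal M$ with the given initial point and a sufficiently large fixed Lipschitz constant. To each such path $\mu$, associate the paths $\nu$ in this set for which some $b\ge0$ satisfies
$$\dot\nu=b-\nu/\tau(\mu),\qquad\sum_ab_{sa}=\big((\nu/\tau(\mu))P\big)_s,\qquad b\cdot\gamma=0,$$
where $\gamma$ is computed along $\mu$. Choosing the first optimal action shows that such a path exists. The constraints are linear in $(\nu,b)$, so the associated set is convex. The graph is closed, because $\gamma$ depends continuously on $\mu$ in the uniform norm and the bounded controls $b$ have weak-* convergent subsequences. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium. □

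## B Proofs and Technical Details for Section 3

### B.1 Proof of Theorem 5: the dissipation identity

The functions $x,\tau,z,w$ are Lipschitz, and $\tau,z,w$ are bounded away from zero. Differentiating $\log w=\log z-\log\tau$ and using $\mu/z=x/w$ gives
$$\frac d{dt}(\mu\cdot\log w)=\dot\mu\cdot\log w+\sum_i\frac{x_i}{w_i}\dot z_i-x\cdot\dot\tau.$$
Only optimal actions are started, so $w_{sa}=\bar w_s$ wherever $b_{sa}>0$. By (4), the first term equals
$$\sum_{i,s}x_iP_{is}\log(\bar w_s/w_i).$$
By (16), the second equals
$$\sum_{i,s}x_iP_{is}(1-\bar w_s/w_i).$$
These two terms add up to $-D$. Since $x\cdot\tau=1$, the third is $\dot x\cdot\tau=\frac d{dt}G(x)$. This proves (9). Finally, $E$ is bounded by (7), so $\int_0^TD\le C$. The same calculation applies to complete equilibria. □

### B.2 Compactness of approximate equilibria

A *$\delta$-equilibrium* on an interval $J$ consists of a measurable path $\mu:J\to\mathcal M$, a nondecreasing right-continuous map $B:J\to\mathbb R^{\mathcal I}$, and a solution $V$ of (5) satisfying (7), subject to two conditions. First, $\int_J\gamma\cdot dB\le\delta$. Second, each of the functions
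$$\mu_i(t)-B_i(t)+\int^tx_i,\qquad\sum_aB_{sa}(t)-\int^t(xP)_s\tag{17}$$
oscillates by at most $\delta$ on $J$. An equilibrium is a $0$-equilibrium with $B=\int b$.

**Lemma 13.** *Let $(\mu^n,B^n,V^n)$ be $\delta_n$-equilibria on $[-n,n]$, with common constants in (7) and $\delta_n\to0$. Along a subsequence, $(\mu^n,w^n)$ converges locally uniformly to the pair $(\mu,w)$ of a complete equilibrium.*

*Proof.* Subtract constants so that $B^n(0)=0$, and subtract one constant per type so that $V^n(0)$ is bounded. The functions $V^n$ are uniformly Lipschitz. By (17) and monotonicity of $B^n$, the increments of $B^n$ and $\mu^n$ are at most $C(|t-t'|+\delta_n)$. The Arzelà–Ascoli argument gives locally uniform subsequential limits $\mu,B,V$, all Lipschitz.

Equations (4)–(5), with $b=\dot B$, and the bounds (7) pass to the limit. Since $\gamma^n\to\gamma$ locally uniformly and $dB^n\to b\,dt$ weakly on bounded intervals, we also have $b\cdot\gamma=0$ almost everywhere. □

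### B.3 Proof of Theorem 6: rigidity

We first treat a complete equilibrium with $D=0$ almost everywhere.

*Step 1: the sojourn times are constant.* Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Fix a time at which this holds for all pairs of coordinates of $w$, all the derivatives and identities above are valid, and $D=0$. Put $\xi=\dot w/w$.

Write $b_{sa}=(xP)_s\pi(s,a)$, where $\pi(s,\cdot)$ is supported on optimal actions. If $x_iP_{is}\pi(s,a)>0$, then $w_i=\bar w_s=w_{sa}$, and hence $\xi_i=\xi_{sa}$. Therefore
$$\dot\mu\cdot\xi=\sum_{i,s,a}x_iP_{is}\pi(s,a)(\xi_{sa}-\xi_i)=0.$$
If $\mu_i>0$, then $D=0$ and (16) give $\dot z_i=0$. If $\mu_i=0$, nonnegativity gives $\dot\mu_i=0$. Thus $\dot\mu\cdot(\dot z/z)=0$ as well. Since $\dot\tau/\tau=\dot z/z-\xi$ and $\mu=x\tau$,
$$0=\dot\mu\cdot(\dot\tau/\tau)=\dot x\cdot\dot\tau+\sum_ix_i\dot\tau_i^2/\tau_i\ge c|\dot\tau|^2.$$
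The last inequality is the infinitesimal form of (13). So $\tau$ is constant.

*Step 2: the constant is $\tau^*$.* Since $\dot\mu_i\ge-C\mu_i$, a coordinate that is positive stays positive. From then on $z_i$, and hence $w_i$, is constant. The first bound in (7) forces these constants to agree within each type; call the common value $g_k>0$. The same bound gives $V_i(t)=-g_kt+O(1)$ as $t\to\infty$ for every $i\in\mathcal I^k$, including unused pairs.

Average (15) over $[0,t]$, use $z=\tau w$, and let $t\to\infty$. This gives $\sum_{\mathcal I^k}x_i^*\tau_i\ge m_k/g_k$. By (6) and (14), the time average of $x\cdot\tau^*$ has lower limit at least $\sum_km_kg_k$. Averaging (13) now yields
$$c|\tau-\tau^*|^2\le\sum_km_k(2-g_k-1/g_k)\le0.$$
Hence $\tau=\tau^*$ and every $g_k=1$. Applying (12) in both directions gives $G(x)=G(x^*)$, so $E=E^*$.

*Step 3: the general case.* For any complete equilibrium, $E$ is bounded and nonincreasing, with limits $E_\pm$ at $\pm\infty$. Apply Lemma 13 to time shifts tending to $\pm\infty$. The limiting equilibria have constant $E=E_\pm$, and therefore $D=0$. Steps 1–2 give $E_+=E_-=E^*$. The original equilibrium thus has $D=0$, and Steps 1–2 apply to it. □

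**Corollary 14.** *For every $\varepsilon>0$ there are $L,\delta>0$ such that every $\delta$-equilibrium on $[t-L,t+L]$, with the constants of Proposition 4, satisfies $|\tau(t)-\tau^*|\le\varepsilon$.*

*Proof.* Otherwise take counterexamples with $L=n$ and $\delta=1/n$, shifted to $t=0$. Their limit in Lemma 13 contradicts Theorem 6. □

## C Proofs and Technical Details for Section 4

Put $\rho(t)=|w(t)-\mathbf 1|_\infty$, and define
$$Y^2=\int_0^T|\tau-\tau^*|^2dt,\qquad Z^2=\int_0^T\rho^2dt,$$
$$\omega(h)^2=\int_h^T|\tau(t)-\tau(t-h)|^2dt,\qquad\Omega=\sup_{0<h\le1}\omega(h).$$
We may assume $T\ge4$. We bound $Z$ in terms of $Y$, then $Y$ in terms of $\Omega$. Finally, dissipation bounds $\Omega$ by a small multiple of $Z$ plus lower-order terms.

### C.1 Proof of Theorem 7(i): sensitivity of the value function

The next lemma is a perturbed form of the geometric convergence of value iteration (Schweitzer & Federgruen, 1979).

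**Lemma 15.** *For every measurable path in $\mathcal M$,*
$$\rho(t)\le C\Big(|\tau(t)-\tau^*|+e^{-c(T-t)}+\int_t^Te^{-c(u-t)}|\tau(u)-\tau^*|\,du\Big).\tag{18}$$
*In particular, $Z\le C(1+Y)$.*

*Proof.* For $U\in\mathbb R^{\mathcal I}$, write $\bar U_s=\max_aU_{sa}$ and
$$F(U)=(r+P\bar U-U)/\tau^*-\mathbf 1.$$
A finite semi-Markov decision process with state-independent optimal gain $g$ admits a solution of $y_s=\max_a\{r_{sa}-g\tau_{sa}+(Py)_{sa}\}$ (Schweitzer & Federgruen, 1978). At $\tau^*$ the gain is one, by (3) and Assumption 2. Hence $r-\tau^*+Py$ belongs to the zero set $\mathcal Z$ of $F$.

The map $F$ is affine on each of finitely many closed polyhedra covering $\mathbb R^{\mathcal I}$. It is unchanged by adding a constant on each type. For vectors satisfying the first bound in (7), we claim that
$$\operatorname{dist}_\infty(U,\mathcal Z)\le C|F(U)|_\infty.\tag{19}$$
On a polyhedron that meets $\mathcal Z$, this follows from Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. On the other polyhedra, compactness modulo type constants bounds $|F|$ below and the distance above.

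For $\beta=\min_i\tau_i^*$, the map $R=\mathrm{Id}+\beta F$ is nonexpansive in the supremum norm. Cominetti et al. (2014, Theorem 1 and Section 3.2) show that, for such a map, the iterates $U_{j+1}=(1-\alpha)U_j+\alpha RU_j$ satisfy
$$|RU_n-U_n|_\infty\le\frac{2\operatorname{dist}_\infty(U_0,\operatorname{Fix}R)}{\sqrt{\pi n\alpha(1-\alpha)}}.$$
Take $\alpha=L_0/(\beta n)$ and let $n\to\infty$. By (19), solutions of $U'=F(U)$ starting from the vectors considered there obey
$$|F(U(L_0))|_\infty\le CL_0^{-1/2}|F(U(0))|_\infty.$$
Fix $L_0$ so that this factor is at most $1/2$.

The function $\theta\mapsto V(t+L_0-\theta)-\theta\mathbf 1$ solves the same equation with a forcing term of size at most $C|\tau-\tau^*|$. Grönwall's inequality gives
$$|F(V(t))|_\infty\le\tfrac12|F(V(t+L_0))|_\infty+C\int_t^{t+L_0}|\tau-\tau^*|\,du.$$
Iterating and using $|w-\mathbf 1-F(V)|\le C|\tau-\tau^*|$ proves (18). Young's convolution inequality gives the bound on $Z$. □

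Corollary 14 proves Theorem 7(i) for $\tau$. Enlarging $L$ and using (18) proves it for $w$. □

### C.2 Comparison with the stationary policy

**Lemma 16.** *Every equilibrium satisfies $Y\le C(1+\Omega)$.*

*Proof.* Let a test population $q$ start at $\mu^*$ and follow $\pi^*$ in the equilibrium environment. Thus $\dot q=qQ_t$, where $Q_t=\operatorname{diag}(1/\tau(t))(p^*-I)$ on $\mathcal I^*$. For each class $\mathcal C$ of $p^*$, put
$$m_{\mathcal C}=\sum_{\mathcal C}\mu_i^*,\qquad\sigma_{\mathcal C}(t)=\sum_{\mathcal C}x_i^*\tau_i(t).$$
The invariant vector of $Q_t$ with class masses $m_{\mathcal C}$ is $\bar q_i=m_{\mathcal C}x_i^*\tau_i/\sigma_{\mathcal C}$.

Within each class, the entries of $e^{Q_t}$ are at least $c$. Hence $e^{uQ_t}$ contracts vectors with zero class sums by a factor $Ce^{-cu}$. Duhamel's formula reads
$$q(t)=q(0)e^{tQ_t}+\int_0^tq(t-u)(Q_{t-u}-Q_t)e^{uQ_t}du,$$
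and it implies
$$|q(t)-\bar q(t)|\le Ce^{-ct}+C\int_0^te^{-cu}|\tau(t)-\tau(t-u)|\,du.$$
Since $\omega(u)\le(1+u)\Omega$, Minkowski's inequality gives $\|q-\bar q\|_{L^2}\le C(1+\Omega)$.

By (14) and $\kappa=0$ on $\mathcal I^*$, the test population earns $\int_0^T\tau^*\cdot(q/\tau)\,dt+O(1)$. Using $m^2/\sigma\ge2m-\sigma$, we have
$$\tau^*\cdot\frac q\tau=\sum_{\mathcal C}\frac{m_{\mathcal C}^2}{\sigma_{\mathcal C}}+(q-\bar q)\cdot\Big(\frac{\tau^*}\tau-\mathbf 1\Big)\ge2-x^*\cdot\tau-C|q-\bar q||\tau-\tau^*|.$$
On the other hand, (7), (6), and (14) bound its earnings by
$$\mu^*\cdot V(0)\le\mu(0)\cdot V(0)+C=\int_0^Tr\cdot x\,dt+C\le\int_0^Tx\cdot\tau^*dt+C.$$
Combining these estimates with (13) gives $cY^2\le C+C(1+\Omega)Y$. □

### C.3 Proof of Theorem 7(ii)–(iii): comparison with the past

Dissipation says nothing about pairs that carry no mass. We therefore compare the population with its own recent past, whose pairs still carry mass. Specifically, $\dot\mu_i\ge-C\mu_i$ and the Cauchy–Schwarz inequality give, for $0\le u\le2$,
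$$\sum_{i,s}x_i(t-u)P_{is}\,|w_i(t)-\bar w_s(t)|\le C\sqrt{D(t)}.\tag{20}$$
Define the nonnegative quantities
$$\Gamma(h)=\int_h^Tb(t-h)\cdot\gamma(t)\,dt,\qquad\Theta(h)=\int_h^T\rho(t)\sum_ib_i(t-h)|\dot\gamma_i(t)|\,dt.$$

**Lemma 17.** *For every equilibrium and $0<h\le2$,*
$$\omega(h)^2+\Gamma(h)\le C\Big(1+Z+\int_0^h\Theta(u)\,du\Big).\tag{21}$$

*Proof.* A superscript $-$ denotes evaluation at $t-h$, and unmarked integrals run over $[h,T]$. Equations (4)–(6) give
$$\tfrac d{dt}\big[\mu^-\cdot(V-V^-)\big]=\sum_ix_i^-w_i(\tau_i-\tau_i^-)-b^-\cdot\gamma.$$
The bracket is bounded. Also, integrating (12) gives $\int x^-\cdot(\tau-\tau^-)\le C-c\,\omega(h)^2$, because the terms involving $G$ telescope. Therefore
$$c\,\omega(h)^2+\Gamma(h)\le C+\int\sum_ix_i^-(w_i-1)(\tau_i-\tau_i^-).\tag{22}$$

We have $w(\tau-\tau^-)=(z-z^-)-\tau^-(w-w^-)$ and $\varphi'(w)=(w-1)/w$. By convexity of $\varphi$, the integrand in (22) is at most
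$$\sum_ix_i^-\varphi'(w_i)(z_i-z_i^-)+\mu^-\cdot\big(\varphi(w^-)-\varphi(w)\big).$$
By (16) and (20), the first term is at most $C\rho(t)\int_{t-h}^t\sqrt D$. Its integral is at most $CZ$ by Theorem 5.

After a shift of the integration variable, the second term integrates to $\int(\mu-\mu^-)\cdot\varphi(w)+O(1)$. By (4), with $w$ and $\bar w$ evaluated at $t$,
$$\begin{aligned}(\mu-\mu^-)\cdot\varphi(w)=\int_0^h\Big[&\sum_{i,s}x_i(t-u)P_{is}\big(\varphi(\bar w_s)-\varphi(w_i)\big)\\&+\sum_{s,a}b_{sa}(t-u)\big(\varphi(w_{sa})-\varphi(\bar w_s)\big)\Big]du.\end{aligned}$$
Between these arguments, $|\varphi'|\le C\rho(t)$. The first sum is thus at most $C\rho\sqrt D$ by (20), and it contributes at most $CZ$. By (16), the second contributes at most $C\int_0^h\Theta$. □

*Proof of Theorem 7(ii).* Since $|\dot\gamma_i|\le2\rho$, we have $\Theta\le CZ^2$. Lemma 17 gives the preliminary estimate
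$$\omega(h)^2+\Gamma(h)\le C(1+Z+hZ^2),\qquad0<h\le2.\tag{23}$$

We use it to improve the bound on $\Theta$. Fix $\ell\in(0,1)$; constants without a subscript do not depend on $\ell$. For $t\in[\ell,T-\ell]$, put
$$W(t)=\frac2\ell\int_{-\ell}^\ell|w(t+u)-w(t)|_\infty\,du.$$
Because $w=z/\tau$ and $|\dot z_i|\le2\rho$, estimate (23) yields
$$\|W\|_{L^2}\le C\sup_{h\le\ell}\omega(h)+C\ell Z\le C(1+\sqrt Z+\sqrt\ell\,Z).\tag{24}$$

Let $i=(s,a)$, and let $j$ be an optimal pair at state $s$ and time $t$. The function $\psi=V_j-V_i$ lies below $\gamma_i$ at all times. For almost every choice of $t$, it satisfies $\psi(t)\ge0$ and $\dot\psi(t)=\dot\gamma_i(t)$. Integrate $\dot\psi=w_i-w_j$ from $t$ to $t+\ell$ or $t-\ell$, according to the sign of $\dot\psi(t)$. This gives
$$|\dot\gamma_i(t)|\le\frac{\gamma_i(t+\ell)+\gamma_i(t-\ell)}\ell+W(t).\tag{25}$$

By Theorem 7(i), the times with $\rho(t)>\ell^2$ or $t>T-\ell$ have measure at most $C_\ell$. For $\ell<u\le1$, apply (25) at the remaining times and then use (23)–(24):
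$$\begin{aligned}\Theta(u)&\le C_\ell+\ell\big(\Gamma(u+\ell)+\Gamma(u-\ell)\big)+CZ\|W\|_{L^2}\\&\le C_\ell+CZ^{3/2}+C\sqrt\ell\,Z^2.\end{aligned}$$
The range $u\le\ell$ contributes at most $C\ell Z^2$ to (21). Lemmas 15–17 now give
$$Z^2\le C(1+Y^2)\le C(1+\Omega^2)\le C_\ell+CZ^{3/2}+C\sqrt\ell\,Z^2.$$
Choose $\ell$ so that the last coefficient is at most $1/2$. Since $Z$ is finite, it is bounded independently of $T$ and the equilibrium. The same chain bounds $Y$, proving (10). The payoff estimate follows from $V_i(0)=\int_0^Tw_i\,dt$. □

*Proof of Theorem 7(iii).* Let $\bar x$ be a limit point of $T^{-1}\int_0^Tx\,dt$ as $T\to\infty$. It is balanced by (4). Part (ii) and (6) give $\sum_{\mathcal I^k}r_i\bar x_i=m_k$. By (12), $|G(x)-G(x^*)|\le C|\tau-\tau^*|$, so Jensen's inequality gives $G(\bar x)\le G(x^*)$. Hence $\bar x$ maximizes (2), and the corresponding population averages converge to $\bar x\tau^*$.

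If $G$ is strictly convex, then $\mu\mapsto\tau(\mu)$ is continuous and injective on the compact set $\mathcal M$. Its inverse is continuous, and the last claim follows from (i). □

### C.4 Proof of Theorem 8: the exponential rate

By (R1), convexity, and boundedness of $x(\mathcal M)$, we have $(x-x^*)\cdot(\tau-\tau^*)\ge c|x-x^*|^2$. Theorem 7(i) thus gives a fixed $L$ such that $x\ge x^*/2$ and $w\le3/2$ on $[L,T-L]$. We work on this interval.

Put $u=V+t\mathbf 1-\vartheta$ and $d=z-\tau^*$, and write $\langle f,g\rangle=\sum_{\mathcal I^*}x_i^*f_ig_i$. Since $\dot u=\mathbf 1-w$, we have $\tau=z+\tau\dot u$. Substituting this identity into itself gives
$$\tau=z+\tau^*\dot u+d\dot u+\tau\dot u^2.$$
Pair this with $x^*$ and use (15). By (6) and (14), we also have $\frac d{dt}(\mu\cdot u)=1-\tau^*\cdot x+\kappa\cdot x$. Together these give an identity of Lasry–Lions type,
$$\tfrac d{dt}\big[(\mu-\mu^*)\cdot u\big]=\mathcal Q+\langle d,\dot u\rangle,\tag{26}$$
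where
$$\mathcal Q=(x-x^*)\cdot(\tau-\tau^*)+\kappa\cdot x+x^*\cdot\gamma+\langle\tau,\dot u^2\rangle.$$
Each term of $\mathcal Q$ is nonnegative. Using (R2), $d=\tau-\tau^*-\tau\dot u$, and boundedness of $\gamma$, we obtain
$$|x-x^*|^2+|\mu-\mu^*|^2+\sum_{i\in\mathcal I^*}(\dot u_i^2+d_i^2+\gamma_i^2)+\sum_{i\notin\mathcal I^*}\mu_i\le C\mathcal Q.\tag{27}$$

The remainder $\langle d,\dot u\rangle$ has no definite sign, and we absorb it using $D$. Fix $i_k\in\mathcal I^*\cap\mathcal I^k$ and put $\tilde u_i=u_i-u_{i_k}$ on $\mathcal I^k$. On $\mathcal I^*$, conditions (3) give $d=(p^*-I)\tilde u+p^*\gamma$. By (R3), there is a fixed matrix $H$ with $\tilde u=H(d-p^*\gamma)$ on $\mathcal I^*$. Using (15),
$$\langle d,\dot u\rangle+\tfrac d{dt}\langle d,Hp^*\gamma\rangle=\sum_k\dot u_{i_k}\sum_{\mathcal I^k}x_i^*\gamma_i+\langle d,H\dot d\rangle+\langle\dot d,Hp^*\gamma\rangle.$$
Here $\dot u_{i_k}\ge-1/2$. Also $|\dot d_i|\le C\sqrt D$ on $\mathcal I^*$, by (16), (20), and $x\ge x^*/2$. The right side is therefore at least $-\mathcal Q/2-C\sqrt{\mathcal QD}$. For a sufficiently large constant $C_0$, the function
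$$\Psi=(\mu-\mu^*)\cdot u+\langle d,Hp^*\gamma\rangle-C_0(E-E^*)$$
satisfies $\dot\Psi\ge\mathcal Q/4$.

We claim that $|\Psi|\le C\mathcal Q$. Its first term equals $(\mu-\mu^*)\cdot\tilde u$, where $\tilde u$ is bounded everywhere and is $O(\sqrt{\mathcal Q})$ on $\mathcal I^*$. Thus (27) bounds the first two terms. It also gives
$$\mu\cdot\log w=x\cdot z-1+O(\mathcal Q),\qquad G(x)-G(x^*)=x\cdot\tau^*-1+O(\mathcal Q).$$
Hence, by (27) and (15),
$$E-E^*=x\cdot d+O(\mathcal Q)=x^*\cdot\gamma+O(\mathcal Q)=O(\mathcal Q).$$

It follows that $\Psi$ is bounded and $\dot\Psi\ge c|\Psi|$. Integrating forward where $\Psi>0$ and backward where $\Psi<0$ gives $|\Psi(t)|\le C(e^{-ct}+e^{-c(T-t)})$. Since $\mu$ is Lipschitz and bounded,
$$|\mu(t)-\mu^*|^3\le C\int_t^{t+1}\mathcal Q\le C\big(\Psi(t+1)-\Psi(t)\big).$$
This proves the theorem on $[L,T-L-1]$. Enlarging $C$ covers the remaining times. □

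### C.5 Proof of Proposition 9: two examples

(i) Take two states, each with the actions *stay* and *move*, whose rewards before normalization are $1$ and $1/4$. Let $G(x)=\sum_i(x_i+x_i^2/2)$. The stationary equilibrium puts mass $1/2$ on each staying pair. Conditions (R1) and (R2) hold with $\vartheta=0$.

Now put masses $1/2\pm\theta$ on the staying pairs and let everyone stay. Their completion rates $\lambda_1,\lambda_2\in[1/2,1]$ are constant. With $u=T-t$ and $s'$ the state other than $s$, the values under this policy are
$$V_{s,\mathrm{stay}}=\lambda_su,\qquad V_{s,\mathrm{move}}=\lambda_{s'}u-(\lambda_{s'}-\tfrac14)(1-e^{-u}).$$
Since $1-e^{-u}\ge u/(1+T)$, staying is optimal whenever $|\lambda_1-\lambda_2|\le1/(4+4T)$. This permits $\theta=c/(1+T)$.

(ii) Take states $j\in\mathbb Z/16\mathbb Z$ and a single action leading from $j$ to $j+1$. Every flow is then an equilibrium. For $\alpha>0$, let
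$$\tau_j(x)=\alpha+\sum_{l=0}^{15}(1-l/16)\,x_{j-l}.$$
The Jacobian $J$ satisfies $J+J^\top=I+\mathbf 1\mathbf 1^\top$, so $\tau$ is strongly monotone. The equation $x=\mu/\tau(x)$ has a solution by Brouwer's theorem. Two solutions satisfy $(x-\tilde x)\cdot(\tau-\tilde\tau)\le0$, so they coincide.

The dynamics $\dot\mu_j=x_{j-1}-x_j$ have the rest point $x_j=\xi$, where $16\xi(\alpha+17\xi/2)=1$. They are smooth near it by the inverse function theorem. On the tangent space of the simplex, the Fourier modes $e^{2\mathrm i\theta j}$, with $\theta=\pi n/16$ and $1\le n\le15$, have the nonzero eigenvalues
$$\frac{e^{-2\mathrm i\theta}-1}{\alpha+9\xi-(\mathrm i\xi/2)\cot\theta}.$$
The real part has the sign of $\cot^2\theta-18-2\alpha/\xi$.

As $\alpha$ increases, $\alpha/\xi$ increases from $0$ to $\infty$ with positive derivative. Since $\cot^2(\pi/16)>18>\cot^2(\pi/8)$, one simple conjugate pair crosses the imaginary axis transversally, away from zero, while all other eigenvalues have negative real part. Under these conditions the Hopf theorem (Marsden & McCracken, 1976) gives a nonconstant periodic orbit for some $\alpha$ near the crossing. Its sojourn times are nonconstant because $J$ is invertible. □

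## D Proofs and Technical Details for Section 5

### D.1 Proof of Theorem 10: finite populations

Let $A_s$ and $B_i$ count arrivals at $s$ and starts of $i$, divided by $N$. Then $\mu=\mu(0)+B-X$ and $\sum_aB_{sa}=A_s$. For any decision rules,
$$M^X=X-\int_0^\cdot x\,dt,\qquad M^A=A-\int_0^\cdot xP\,dt$$
are martingales whose predictable quadratic variations grow at rate at most $C/N$. By Doob's inequality, their expected oscillation on an interval of length $h$ is at most $C\sqrt{h/N}$. Up to signs and constants, they are the functions in (17).

The pathwise product rule for $\mu\cdot V$ gives
$$\int_0^T\gamma\cdot dB=\mathrm{Reg}_T+\int_0^Tv\cdot dM^A+\int_0^T(r-V)\cdot dM^X.\tag{28}$$
The integrands depend on the future, so we estimate these integrals pathwise. Within each type, the coordinates of $M^A$ and $M^X$ have the same sum. We may therefore subtract one reference coordinate of $V(t)$ from all values of that type without changing (28). By (7), the resulting integrands are uniformly bounded and Lipschitz. Integration by parts on each unit interval bounds the integrals by a constant times the sum of the martingale oscillations. Hence
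$$\mathbb E\int_0^T\gamma\cdot dB\le\mathbb E\,\mathrm{Reg}_T+C(T+1)/\sqrt N.\tag{29}$$

Take $L$ and $\delta$ from Corollary 14. For $t\in[L,T-L]$, that corollary and Markov's inequality give
$$\mathbb P\big(|\tau(t)-\tau^*|>\varepsilon\big)\le\frac1\delta\,\mathbb E\int_{t-L}^{t+L}\gamma\cdot dB+\frac{C\sqrt L}{\delta\sqrt N}.$$
Integrate over $t$, use (29), and add $2L$ for the two end intervals. This proves (11). For a flow, the same proof applies with both martingales equal to zero. □

### D.2 Proof of Corollary 11: sublinear regret

Integrating (18) gives
$$|V_i(0)-T|\le C+C\int_0^T|\tau-\tau^*|\,dt.$$
Thus, whenever the first limit in the corollary holds,
$$\mathrm{Reg}_T=T-\int_0^Tr\cdot x\,dt+o(T).$$
The two limits therefore imply sublinear regret. Conversely, sublinear regret gives the first limit by (11) and boundedness of $\tau$, and the last display then gives the second.

If the regret is bounded, (11) shows that $\{t:|\tau(t)-\tau^*|>\varepsilon\}$ has finite measure for every $\varepsilon>0$. Since $\tau$ is Lipschitz, it follows that $\tau(t)\to\tau^*$. □
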